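\documentclass{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title[On the weights of the GPI]{The Admissible Weights of the Generalized Poverty Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the asymptotic normality of Lo's Generalized Poverty Index can be extended, for the indices
\begin{equation*}
J_n=\frac{\Lambda(Q_n/n)}{B(N_n)}\sum_{j=1}^{Q_n}w(N_n-j+1)\,d\left(\frac{Z-Y_{j,n}}{Z}\right),\qquad B(n)=\sum_{j=1}^nw(j).
\end{equation*}
Here $Q_n$ counts the poor, $N_n\geq Q_n$ is an integer combination of $n$ and $Q_n$, $\Lambda$ is smooth, $d$ is continuous and non-decreasing, and $w\geq0$ is arbitrary. We assume that the limit of $J_n$ is not one of its two extreme possible values. Unless $B(n)\sim cn^\rho$, the error is not even $O_P((\log n)^{-1-\epsilon})$, at any income distribution satisfying a non-lattice condition. For $\rho\geq1$ and absolutely continuous deprivation quantiles, we give a necessary and sufficient condition on $w$ for asymptotic normality. If $d$ is convex and the income density is non-decreasing below the poverty line, the condition for a centered normal limit is $B(n)=cn^\rho+o(n^{\rho-1/2})$. Normality at one such distribution therefore forces the cumulative weights of Kakwani. We construct examples showing that this can fail at other distributions.
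\end{abstract}

\maketitle

\section{Introduction}

Since Sen (\cite{sen}), economists have measured poverty by averaging the income gaps of the poor with weights that depend on their ranks. Sen, Thon (\cite{thon}) and Shorrocks (\cite{shorrocks}) chose linear weights, Kakwani (\cite{kakwani}) chose powers, and Foster, Greer and Thorbecke (\cite{fgt}) chose constant ones. Lo (\cite{lo}) placed these measures in one family, the Generalized Poverty Index (GPI), whose weight function is arbitrary. He proved asymptotic normality under a hypothesis on the normalized weights, and he asked for conditions on the ingredients of the index under which this hypothesis and the economic requirements are met.

The asymptotic theory of the GPI was continued by Lo and Sall (\cite{losall}), by Lo, Mergane, Kpanzou and Haidara (\cite{portal}), and by Lo, Kpanzou and Da (\cite{lkd}). These works give sufficient conditions. In \cite{lo} and \cite{losall}, for instance, every single normalized weight must be approximated by a regular function with an error $o_P(n^{-1/2})$. Necessary and sufficient conditions are known for $L$-statistics (Mason and Shorack \cite{ms}) and for the quantile process in $L^1$ (Beare and Kaji \cite{bk}), but they bear on the sampled distribution. On the axiomatic side, Donaldson and Weymark (\cite{dw}) showed that a Gini-type index built from one sequence of weights is exactly replication invariant only if the cumulative weights are a power. This is the closest earlier statement that we know. It assumes an identity for all income vectors.

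Our aim is to find which weights are compatible with a limit theorem at \emph{one} income distribution, with no regularity assumed of the weights. We first fix the notation.

Let $Y_{1,n}\leq\dots\leq Y_{n,n}$ be the order statistics of $n$ independent copies of an income $Y\geq0$ with distribution function $G$. Let $Z>0$ be the poverty line, $Q_n$ the number of observations below $Z$, and $p=P(Y<Z)$. We always suppose that $0<p<1$. The deprivation function $d$ is continuous and non-decreasing on $[0,1]$, with $d(0)=0$. The weights $w(1),w(2),\dots$ are non-negative and not all zero, and
\begin{equation*}
B(x)=\sum_{1\leq j\leq x}w(j),\qquad x\in\mathbb R.
\end{equation*}
For integers $\mu_1\geq0$ and $\mu_2\geq1-\mu_1$, put $N_n=\mu_1n+\mu_2Q_n$, so that $N_n\geq Q_n$. For a function $A\geq0$, we consider
\begin{equation}\label{gpi}
J_n=\frac{A(Q_n,n,Z)}{nB(Q_n)}\sum_{j=1}^{Q_n}w(N_n-j+1)\,d\left(\frac{Z-Y_{j,n}}{Z}\right).
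\end{equation}
A ratio with a zero denominator is read as $0$. This is the GPI with $\mu_3=\mu_4=1$, before the outer transformation $\delta$ of \cite{lo} is applied.

Under the usual normalization of $A$, we prove a lower bound for the error of $J_n$ in terms of the distance from $B$ to a power (Theorem \ref{t1}). For limits of order $\rho\geq1$ and absolutely continuous deprivation quantiles, we then characterize the weights for which a limit law exists at the rate $\sqrt n$ (Theorem \ref{t2}). The main consequence is a rigidity statement. Suppose that an index of Sen's type, with $d(u)=u$ and such a limit, is asymptotically centered normal at a single lognormal distribution whose mode exceeds the poverty line. Then it differs from a Kakwani index by $o(Q_n^{-1/2})$, uniformly over all data sets. Theorem \ref{t3} gives a version in which $A$ is arbitrary.

Section 2 places the usual indices in this frame. The results are stated in Section 3 and proved in Section 4. Section 5 treats particular weights, which show that the results are sharp.

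\section{How the usual indices enter this frame}

If only one distribution is considered, an arbitrary $A$ may be tuned to cancel the bias there. Except in Theorem \ref{t3}, we therefore use the following normalization.

\medskip
$(N)$ For some function $\Lambda$ on $[0,1]$, positive and of class $C^1$ on $(0,1)$,
\begin{equation*}
\frac{A(q,n,Z)}{nB(q)}=\frac{\Lambda(q/n)}{B(\mu_1n+\mu_2q)}.
\end{equation*}
We say that the index is of \emph{Sen's type} if $N_n=Q_n$ and $\Lambda(u)=u$, and of \emph{Thon's type} if $N_n=n$ and $\Lambda=1$.

\subsection{The non-weighted indices}
The Foster--Greer--Thorbecke index of positive order $\gamma$ is of Sen's type, with $w=1$ and $d(u)=u^\gamma$. Taking $\Lambda(u)=u^\gamma$ instead gives the $\gamma$-th power of the Clark--Hemming--Ulph index.

\subsection{The weighted indices}
Here $d(u)=u$. The Kakwani index is of Sen's type with $w(j)=j^k$, and $k=1$ gives Sen's index. The indices of Thon and Shorrocks are of Thon's type, with $w(j)=j$ and $w(j)=2j-1$ respectively.

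\subsection{Indices outside the frame}
We do not treat the Ray index, where $A$ depends on the incomes, nor the Watts index, where $d$ is unbounded. Some restriction on the constants $\mu_i$ is unavoidable. The general weight in \cite{lo} is $w(\mu_1n+\mu_2q-\mu_3j+\mu_4)$, with $w$ measurable on $\mathbb R$. If $\mu_1,\mu_2,\mu_3$ are rationally independent, its argument determines $(n,q,j)$, and every array of coefficients is of this form.

\section{Limits to the asymptotic normality of the GPI}

Define the deprivation profile
\begin{equation*}
\chi(s)=d\left(\frac{Z-G^{-1}(s)}{Z}\right)\quad(0<s<p),\qquad \chi(s)=0\quad(s\geq p).
\end{equation*}
We always assume $\chi_*=\chi(0+)>0$. Put
\begin{equation*}
\nu=\mu_1+\mu_2p,\qquad v_0=1-p/\nu\geq0,\qquad K=\Lambda(p)\chi_*.
\end{equation*}
Let $H$ be the distribution function that equals $\chi(\nu(1-v))/\chi_*$ at its continuity points $v<1$. It is carried by $[v_0,1)$. For $\Re z>0$, set $M(z)=\int v^z\,dH(v)$ and
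\begin{equation}\label{Dz}
D(z)=K(1-M(z))=\frac{z\Lambda(p)}{\nu}\int_0^p\left(1-\frac s\nu\right)^{z-1}\chi(s)\,ds.
\end{equation}
For Sen's type with $d(u)=u$, $D(k+1)$ is the population Kakwani index of order $k$. We will use one of two conditions.

\medskip
$(H1)$ $H$ is not carried by a set $\{0\}\cup\{\lambda^j:j\geq1\}$ with $0<\lambda<1$.

\smallskip
$(H2)$ $\chi$ is absolutely continuous on $(0,1)$.

\medskip
Under $(H2)$, $H$ has a density, so $(H1)$ holds. In our frame, $(H2)$ follows from the differentiability conditions $(C1)$ and $(D1)$ of \cite{lo}.

Under $(H1)$, $D(\rho)$ increases strictly from $KH(0)$ to $K$ as $\rho$ runs through $(0,\infty)$. By (\ref{rep}) below, every constant limit of $J_n$ lies in $[KH(0),K]$. The two endpoints depend only on the headcount and on an extreme income, and we leave them aside. Every other limit is $D(\rho)$ for exactly one $\rho>0$, so centering at $D(\rho)$ is no further restriction.

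\begin{theorem}\label{t1}
Suppose that $(N)$ and $(H1)$ hold, and let $\rho>0$. Let $r_n$ be the smallest median of $|J_n-D(\rho)|$.

\emph{(a)} $J_n\to D(\rho)$ in probability if and only if $B$ is regularly varying with index $\rho$.

\emph{(b)} In that case there are constants $c_1,c_2>0$ such that, for all large $n$,
\begin{equation}\label{lower}
\sum_{j=1}^n\frac{r_j}{j}\geq c_1\left|\log\frac{B(n)}{n^\rho}\right|-c_2.
\end{equation}
If moreover $\sum r_j/j<\infty$, then $B(n)\sim cn^\rho$ for some $c>0$.
\end{theorem}

Thus, if $B(n)/n^\rho$ has no positive finite limit, $J_n-D(\rho)$ is not $O_P((\log n)^{-1-\epsilon})$ for any $\epsilon>0$.

For the rate $\sqrt n$ we take $\rho\geq1$. This corresponds to Kakwani orders $k\geq0$, and by (a) it is automatic when $w$ is non-decreasing. Put
\begin{equation*}
b(x)=\sqrt x\left(M(\rho)-\int\frac{B(xv)}{B(x)}\,dH(v)\right),\qquad
\mathcal Z=\{z:\Re z\geq\rho-\tfrac12,\ D(z)=D(\rho)\}.
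\end{equation*}
For a Brownian bridge $\alpha$, let $\vartheta^2$ be the variance of the centered Gaussian variable
\begin{equation*}
X=\frac{\Lambda'(p)}{\Lambda(p)}D(\rho)\alpha(p)+\frac{K\rho}{\nu}\int v^{\rho-1}\{\alpha(\nu(1-v))-\mu_2(1-v)\alpha(p)\}\,dH(v).
\end{equation*}

\begin{theorem}\label{t2}
Suppose that $(N)$ and $(H2)$ hold, let $\rho\geq1$, and put $X_n=\sqrt n(J_n-D(\rho))$.

\emph{(a)} $X_n$ is tight if and only if $b(x)=O(1)$ as $x\to\infty$.

\emph{(b)} $X_n$ converges in law if and only if $b(x)$ has a finite limit $\beta$. The limit law is then $\mathcal N(K\beta/\sqrt\nu,\vartheta^2)$.

\emph{(c)} The set $\mathcal Z$ is finite. Suppose that it has no point on the line $\Re z=\rho-\frac12$. Then $X_n$ is tight if and only if
\begin{equation}\label{exp}
B(n)=cn^\rho+\Re\sum_{z\in\mathcal Z\setminus\{\rho\}}n^zP_z(\log n)+n^{\rho-1/2}\xi_n,
\end{equation}
where $c>0$, each $P_z$ is a polynomial of degree less than the multiplicity of the root $z$, and $\xi_n$ is bounded. Convergence in law corresponds to a convergent $\xi_n$, and convergence to $\mathcal N(0,\vartheta^2)$ corresponds to $\xi_n\to0$.
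\end{theorem}

The simplest case of (\ref{exp}) is the power condition

\medskip
$(P)$ $B(n)=cn^\rho+o(n^{\rho-1/2})$ for some $c>0$.

\begin{corollary}\label{cor}
Suppose that $(N)$ holds, let $\rho\geq1$, and let $G_0$ be any one distribution whose profile is convex on $(0,1)$. The following are equivalent.

\emph{(i)} At $G_0$, $\sqrt n(J_n-D(\rho))$ converges in law to a centered limit.

\emph{(ii)} Condition $(P)$ holds.

\emph{(iii)} $\sqrt n(J_n-D(\rho))\to\mathcal N(0,\vartheta^2)$ at every distribution with $0<p<1$ and $\chi_*>0$.

\noindent In that case, let $J_n^*$ be the index with the same $\Lambda,\mu_1,\mu_2,d$ and with weights $j^{\rho-1}$. There is a function $\epsilon(N)\to0$ such that, for every data set with $Q_n\geq1$,
\begin{equation}\label{close}
|J_n-J_n^*|\leq\Lambda(Q_n/n)\,\epsilon(N_n)N_n^{-1/2}.
\end{equation}
\end{corollary}

The profile is convex when $d$ is convex and $Y$ has a density that is non-decreasing on $(0,Z)$, because $G^{-1}$ is then concave on $(0,p)$. This covers every unimodal density whose mode is at least $Z$.

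We finally drop $(N)$, at the price of using a family of distributions. Take $d(u)=u$ and fix $p$. Let $\mathcal G_p$ consist of the distributions with headcount $p$ whose profile on $(0,p)$ is strictly decreasing and of the form $\chi_0+\phi$, where
\begin{equation*}
\chi_0(s)=1-3(s/p)^2+2(s/p)^3
\end{equation*}
and $\phi$ is $C^1$ with compact support in $(0,p)$. The part of $G$ above $Z$ plays no role, and it can be chosen so that $(C1)$--$(C3)$ of \cite{lo} hold.

\begin{theorem}\label{t3}
Let $A\geq0$ be arbitrary, $d(u)=u$, and $\liminf B(n)/n>0$. Suppose that, for each $G\in\mathcal G_p$, $\sqrt n(J_n-D_G)$ has a centered normal limit, where the constants $D_G$ are not all equal. Then $(P)$ holds for some $\rho\geq1$.
\end{theorem}

\section{Proofs of the results}

We write $Y_{j,n}=G^{-1}(U_{j,n})$, with uniform order statistics $U_{j,n}$. Let $U_n(\cdot)$ be their empirical distribution function and $\alpha_n(s)=\sqrt n(U_n(s)-s)$, extended by $0$ outside $[0,1]$. Only the law of each $J_n$ matters. We may therefore use the Skorokhod construction, on which $\alpha_n\to\alpha$ uniformly, almost surely (see \cite{sw}, Chapter 3).

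Almost surely, $\chi(U_{j,n})=\chi_*\int1\{U_{j,n}\leq\nu(1-v)\}\,dH(v)$. Summing against the weights gives, under $(N)$,
\begin{equation}\label{rep}
J_n=\Lambda(Q_n/n)\chi_*\left(1-\int\frac{B(S_n(v))}{B(N_n)}\,dH(v)\right),
\end{equation}
where, for $v_0\leq v\leq1$,
\begin{equation}\label{Sn}
S_n(v)=N_n-nU_n(\nu(1-v))=N_nv+\sqrt n\{\mu_2(1-v)\alpha_n(p)-\alpha_n(\nu(1-v))\}.
\end{equation}
We have $0\leq S_n\leq N_n$, and $S_n(0)=0$ if $v_0=0$. Throughout, put
\begin{equation*}
m=M(\rho),\qquad\sigma=\rho-\tfrac12,\qquad\Delta(x)=\int B(xv)\,dH(v)-mB(x).
\end{equation*}

Since $w$ may be very irregular, we cannot linearize (\ref{rep}) at the outset. We first extract a deterministic property of $B$.

\medskip
$(S)$ There are constants $C,x_0\geq1$ and a bounded measurable function $\varepsilon(x)\to0$ such that, for each $x\geq x_0$, some number $N$ and some measurable $S:[v_0,1]\to[0,N]$ satisfy
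\begin{gather*}
|N-x|\leq C\sqrt x,\qquad \sup_v|S(v)-xv|\leq C\sqrt x,\\
\left|\int B(S(v))\,dH(v)-mB(N)\right|\leq\varepsilon(x)B(N).
\end{gather*}

If $r_n\to0$, then $(S)$ holds with
\begin{equation}\label{eps}
\varepsilon(x)=C(r_{\lceil x/\nu\rceil}+x^{-1/2}).
\end{equation}
Indeed, take $n=\lceil x/\nu\rceil$, and choose $L$ with $P(\sup|\alpha_n|\leq L)>1/2$ for all $n$. This event meets $\{|J_n-D(\rho)|\leq r_n\}$ in a set of positive probability. By (\ref{rep}) and (\ref{Sn}), an outcome in the intersection provides $N=N_n$ and $S=S_n$.

\subsection{The lower bound}

The regular variation statement in the next lemma is of the type of the Drasin--Shea theorem (\cite{ds}; \cite{bgt}, Chapter 5). We need a quantitative form that allows perturbed arguments.

\begin{lemma}\label{l1}
Suppose that $(H1)$ and $(S)$ hold. Then $B$ is regularly varying with index $\rho$, and
\begin{equation}\label{logB}
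\log\frac{B(x)}{x^\rho}=O\left(1+\int_{x_0}^x\frac{\varepsilon(y)}{y}\,dy\right).
\end{equation}
If $\int^\infty\varepsilon(y)\,dy/y<\infty$, then $B(x)\sim cx^\rho$ with $c>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: growth of $B$.} Choose $\lambda\in(0,1)$ with $1-H(\lambda)<m/3$. Splitting the integral in $(S)$ at $\lambda$ and using $S\leq N$ gives, for large $x$,
\begin{equation*}
B(x-C\sqrt x)\leq B(N)\leq(3/m)B(\lambda x+C\sqrt x).
\end{equation*}
Finitely many iterations yield $B(2x)=O(B(x))$. Next, $m<1-H(0)$, so there is $\lambda'>0$ with $1-H(\lambda')>m$. By $(S)$, for large $x$,
\begin{equation*}
(1-H(\lambda'))B(\lambda'x/2)\leq(m+\varepsilon(x))B(2x).
\end{equation*}
Iterating, and recalling that $B=0$ below $1$, we find $\eta\in(0,1]$ such that
\begin{equation}\label{potter}
B(y)=O\big((y/x)^\eta B(x)\big)\quad\text{uniformly for }0\leq y\leq2x.
\end{equation}

\emph{Step 2: averaging.} Let $\omega_x(y)=B(y+C\sqrt x)-B(y-C\sqrt x)$. By $(S)$ and the monotonicity of $B$,
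\begin{equation}\label{Delta}
|\Delta(x)|\leq\int\omega_x(xv)\,dH(v)+\omega_x(x)+O(\varepsilon(x)B(x)).
\end{equation}
Uniformly in $v\in[0,1]$, we have
\begin{equation*}
\int_0^x\omega_x(yv)\,dy\leq\min(x,2C\sqrt x/v)\,B(xv+C\sqrt x)=O(x^{1-\eta/2}B(x)).
\end{equation*}
For the last bound, apply (\ref{potter}) separately for $v\leq x^{-1/2}$ and $v>x^{-1/2}$. Since $\omega_y\leq\omega_x$ for $y\leq x$, it follows that
\begin{equation}\label{avg}
\frac1x\int_0^x|\Delta|=O(\bar\varepsilon(x)B(x)),\qquad\bar\varepsilon(x)=x^{-\eta/2}+\frac1x\int_{x_0}^x\varepsilon.
\end{equation}
Note that $\bar\varepsilon\to0$ and, by Fubini's theorem,
\begin{equation}\label{fub}
\int_{x_0}^x\frac{\bar\varepsilon(y)}{y}\,dy\leq O(1)+\int_{x_0}^x\frac{\varepsilon(y)}{y}\,dy.
\end{equation}

\emph{Step 3: a renewal equation.} The function $\bar B(x)=x^{-1}\int_0^xB$ is continuous and non-decreasing, and $\bar B\asymp B$ by Step 1. Put $f(u)=e^{-\rho u}\bar B(e^u)$, which vanishes for $u\leq0$. Let $\Pi$ be the image of $m^{-1}v^\rho dH(v)$ under $v\mapsto-\log v$. It is a non-arithmetic probability law on $(0,\infty)$, and $\int e^{\rho s}d\Pi(s)\leq1/m$. By (\ref{avg}),
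\begin{equation*}
g(u):=f(u)-\Pi*f(u)=-m^{-1}e^{-(\rho+1)u}\int_0^{e^u}\Delta=O(\bar\varepsilon(e^u)f(u)).
\end{equation*}
Consider
\begin{equation*}
\Phi(u)=\int_0^ug=\int_0^\infty f(u-s)\,\Pi((s,\infty))\,ds.
\end{equation*}
We have $f(u-s)\leq e^{\rho s}f(u)$ for all $s\geq0$, and $f(u-s)\asymp f(u)$ for $0\leq s\leq1$ and large $u$. Hence $\Phi\asymp f$ at infinity, and
\begin{equation}\label{logPhi}
(\log\Phi)'(u)=O(\bar\varepsilon(e^u)).
\end{equation}
Integrating and using (\ref{fub}) proves (\ref{logB}).

\emph{Step 4: regular variation.} The function $\log f$ is Lipschitz for large $u$, since its derivative is $B/\bar B-1-\rho$ almost everywhere. So any sequence $u_j\to\infty$ has a subsequence along which $f(u_j+\cdot)/f(u_j)$ converges locally uniformly to a function $\phi$ with $\log\phi$ Lipschitz. This limit is bounded, by (\ref{logPhi}) and $f\asymp\Phi$. Dominated convergence gives $\phi=\Pi*\phi$.

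By the Choquet--Deny lemma, a bounded uniformly continuous solution of this equation is constant when $\Pi$ is non-arithmetic (\cite{feller}, Chapter XI). Thus $\phi=1$, and $\bar B$ is regularly varying with index $\rho$. The monotone density theorem (\cite{bgt}, Theorem 1.7.2) gives $B\sim(\rho+1)\bar B$.

\emph{Step 5: the summable case.} Now $\Phi$ has a positive finite limit by (\ref{logPhi}), so $f$ is bounded. The function $\bar\varepsilon(e^u)$ is integrable at infinity, and $\bar\varepsilon(e^u)\leq e\,\bar\varepsilon(e^{u'})$ for $u\leq u'\leq u+1$. Therefore $\sum_j\sup_{[j,j+1]}|g|<\infty$, and the continuous function $g$ is directly Riemann integrable. The key renewal theorem (\cite{feller}, Section XI.1) gives $f(u)\to\Phi(\infty)/\int s\,d\Pi(s)>0$. As $B\sim(\rho+1)\bar B$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
If $B$ is regularly varying with index $\rho$, then $B(xv)/B(x)\to v^\rho$ uniformly on $[0,1]$, by monotonicity. Then (\ref{rep}) and (\ref{Sn}) give $J_n\to D(\rho)$. Conversely, convergence in probability gives $r_n\to0$, so Lemma \ref{l1} applies with (\ref{eps}). It remains to note that $\int_{x_0}^n\varepsilon(y)\,dy/y=O(1+\sum_{j\leq n}r_j/j)$.
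\end{proof}

\subsection{The necessary and sufficient condition}

The next lemma shows that the rate $\sqrt n$ itself makes $B$ regular on windows of length $\sqrt x$. This is enough to linearize the index.

\begin{lemma}\label{l2}
Suppose that $(H2)$ holds, that $\rho\geq1$, and that $(S)$ holds with $\varepsilon(x)=O(x^{-1/2})$. Then $B(x)\sim cx^\rho$ with $c>0$, and
\begin{equation}\label{Omega}
\Omega(x):=\sup_{y\leq x}\{B(y)-B(y-\sqrt x)\}=O(x^\sigma).
\end{equation}
Moreover, if along a sequence $x\to\infty$ measurable functions $W_x$ converge uniformly on $[v_0,1]$ to a continuous $W$, then
\begin{equation}\label{lin}
x^{-\sigma}\int\{B(xv+\sqrt xW_x(v))-B(xv)\}\,dH(v)\to c\rho\int v^{\rho-1}W(v)\,dH(v).
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{l1}. Take $C$ to be an integer, and put $C_1=2C+1$ and $C_2=C_1+2C$. Let $x$ be large and $y\leq x$. If $y\leq(C_1+1)\sqrt x$, then $B(y)=O(x^{\rho/2})=O(x^\sigma)$, because $\rho\geq1$.

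Otherwise, apply $(S)$ at the two points $y\pm C_1\sqrt x$. The corresponding numbers satisfy $N_+\geq y$ and $N_-\leq y-\sqrt x$. Subtracting the two relations gives
\begin{equation*}
m\{B(y)-B(y-\sqrt x)\}\leq\int_0^1I(v)H'(v)\,dv+O(x^\sigma),
\end{equation*}
where $I(v)=B(yv+C_2\sqrt x)-B(yv-C_2\sqrt x)$. We have
\begin{equation*}
0\leq I\leq2C_2\Omega(2x),\qquad\int_0^1I\leq\frac{2C_2\sqrt x}{y}B(y+C_2\sqrt x)=O(x^\sigma).
\end{equation*}
Choose $L$ such that $2C_2\int(H'-L)_+\leq m2^{-\rho-1}$. Since $H'\leq L+(H'-L)_+$, we obtain, for a constant $C_3$ and all large $x$,
\begin{equation*}
\Omega(x)\leq C_3x^\sigma+2^{-\rho-1}\Omega(2x).
\end{equation*}
Iterate this inequality. The remainder tends to zero because $\Omega(x)\leq B(x)=O(x^\rho)$, and (\ref{Omega}) follows.

By (\ref{Omega}), the integrands in (\ref{lin}), divided by $x^\sigma$, are uniformly bounded. Approximating $H'$ in $L^1$ by step functions, we may replace $dH$ by Lebesgue measure on an interval. As $B$ is monotone, we may then enclose $W_x$ between two fixed step functions that are uniformly close to $W$. It remains to treat a constant $y$ on an interval $[s,t]$. There,
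\begin{align*}
\int_s^t\{B(xv+y\sqrt x)-B(xv)\}\,dv&=\frac1x\left(\int_{xt}^{xt+y\sqrt x}B-\int_{xs}^{xs+y\sqrt x}B\right)\\
&=cyx^\sigma(t^\rho-s^\rho)+o(x^\sigma),
\end{align*}
which uses only $B(x)\sim cx^\rho$.
\end{proof}

We also need a form of the classical Tauberian theorem for Borel and Euler summability (see \cite{hardy}).

\begin{lemma}\label{l3}
Let $\zeta$ be bounded on $[0,\infty)$. Suppose that there is $C$ such that, for each $L>0$,
\begin{equation}\label{slow}
\zeta(x')\geq\zeta(x)-C(x'-x)/\sqrt x-o(1)\quad\text{uniformly for }x\leq x'\leq x+L\sqrt x.
\end{equation}
If $E\zeta(N_n)\to\beta$, then $\zeta(x)\to\beta$ as $x\to\infty$.
\end{lemma}

\begin{proof}
Let $x_j\to\infty$ and $\phi_j(y)=\zeta(x_j+y\sqrt{x_j})$. Pass to a subsequence that converges at every rational $y$. By (\ref{slow}), there is a bounded $\phi$, with $\phi(y)+Cy$ non-decreasing, such that $\phi_j(y_j)\to\phi(y)$ whenever $y_j$ tends to a continuity point $y$ of $\phi$.

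For $n_j=\lfloor(x_j+y\sqrt{x_j})/\nu\rfloor$, the variables $(N_{n_j}-x_j)/\sqrt{x_j}$ converge in law to $y+T$, where $T$ has law $\mathcal N(0,\mu_2^2p(1-p)/\nu)$. Hence $E\phi(y+T)=\beta$ at every continuity point $y$. Convolution with a Gaussian law, degenerate or not, is injective on $L^\infty$. So $\phi=\beta$ almost everywhere, and then everywhere by monotonicity. In particular, $\zeta(x_j)=\phi_j(0)\to\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
(a) If $X_n$ is tight, then $(S)$ holds with $\varepsilon(x)=O(x^{-1/2})$ by (\ref{eps}). The same is true if $b$ is bounded, with $N=x$ and $S(v)=xv$. In both cases Lemma \ref{l2} applies, and (\ref{Delta}) and (\ref{Omega}) show that $b=-\sqrt x\Delta/B$ is bounded. Write
\begin{equation*}
\int B(S_n)\,dH-mB(N_n)=\int\{B(S_n(v))-B(N_nv)\}\,dH(v)+\Delta(N_n).
\end{equation*}
Apply (\ref{lin}) on each sample path, with $x=N_n$ and with $W_x$ given by (\ref{Sn}). Expanding $\Lambda(Q_n/n)$ in (\ref{rep}), we get
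\begin{equation}\label{main}
X_n=X+K\nu^{-1/2}b(N_n)+o_P(1).
\end{equation}
So in both cases $X_n$ is tight and $b$ is bounded.

(b) If $b\to\beta$, the conclusion follows from (\ref{main}). Conversely, suppose that $X_n$ converges in law. Then so do the uniformly integrable variables $X+K\nu^{-1/2}b(N_n)$, and therefore $Eb(N_n)$ converges. For $x\leq x'\leq x+L\sqrt x$, the boundedness of $b$ gives
\begin{equation*}
b(x')=\frac{mB(x')-\int B(x'v)\,dH(v)}{cx^\sigma}+o(1).
\end{equation*}
Use $B(x')\geq B(x)$, and apply (\ref{lin}) with $W_x(v)=v(x'-x)/\sqrt x$ along sequences where $(x'-x)/\sqrt x$ converges. This gives (\ref{slow}) for $b$, with $C=\rho m$. By Lemma \ref{l3}, $b$ converges.

(c) Since $H$ has a density, $M(z)\neq m$ when $\Re z\geq\rho$ and $z\neq\rho$. The root $\rho$ is simple, because $M'(\rho)<0$. The function $M$ is analytic for $\Re z>0$, and it tends to zero at infinity in the strip $\sigma\leq\Re z\leq\rho$ by the Riemann--Lebesgue lemma. Thus $\mathcal Z$ is finite.

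We use the following known result (\cite{jw}; \cite{gls}, Chapter 7). Let $\kappa\in L^1(0,\infty)$ have a Laplace transform $\hat\kappa\neq1$ on the imaginary axis. Then, on $(0,\infty)$,
\begin{equation*}
\sum_{j\geq1}\kappa^{*j}(u)=\sum_lp_l(u)e^{s_lu}+R(u),
\end{equation*}
where $R\in L^1(0,\infty)$, the $s_l$ are the zeros of $1-\hat\kappa$ with $\Re s_l>0$, and $p_l$ is a polynomial of degree less than the multiplicity of $s_l$.

Take $\kappa(u)=m^{-1}e^{-(\sigma+1)u}H'(e^{-u})$, so that $\hat\kappa(s)=M(\sigma+s)/m$. Suppose that $b$ is bounded, so that $B\sim cx^\rho$. The function $f(u)=e^{-\sigma u}B(e^u)$ vanishes for $u<0$ and solves $f=\kappa*f+g$, with
\begin{equation*}
g(u)=m^{-1}e^{-\rho u}B(e^u)\,b(e^u).
\end{equation*}
Hence $f=g+\sum_{j\geq1}\kappa^{*j}*g$, that is,
\begin{multline*}
f(u)=\sum_l\int_0^\infty p_l(u-t)e^{s_l(u-t)}g(t)\,dt\\
+\left\{g(u)+R*g(u)-\sum_l\int_0^\infty p_l(-t)e^{-s_lt}g(u+t)\,dt\right\}.
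\end{multline*}
The first sum gives the main terms of (\ref{exp}). The expression in braces is bounded. By dominated convergence, it converges if $b$ does, and it tends to zero if $b$ does.

Conversely, assume (\ref{exp}), and let $B_0(x)$ denote its main terms, for real $x>0$. The condition on the degrees gives $\int B_0(xv)\,dH(v)=mB_0(x)$. Put $\xi(x)=x^{-\sigma}(B(x)-B_0(x))$. This function is bounded on $(0,1)$, since all the exponents have real part larger than $\sigma$. At infinity, $\xi(x)=\xi_{\lfloor x\rfloor}+o(1)$. Now
\begin{equation*}
b(x)=\frac{x^\rho}{B(x)}\left(m\xi(x)-\int v^\sigma\xi(xv)\,dH(v)\right).
\end{equation*}
So $b$ is bounded, convergent or null at infinity whenever $\xi_n$ is.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
A convex profile satisfies $(H2)$, and $H'$ is then non-decreasing on $(0,1)$. For $z=s+i\tau$ with $s,\tau>0$,
\begin{equation*}
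-\Im M(z)=\int_0^\infty e^{-(s+1)u}H'(e^{-u})\sin(\tau u)\,du.
\end{equation*}
The factor of the sine is non-increasing, and strictly decreasing where it is positive. Pairing consecutive half-periods shows that the integral is positive. Thus $\mathcal Z=\{\rho\}$, and Theorem \ref{t2} shows that (i) implies (ii).

Under $(P)$,
\begin{equation*}
\max_{0\leq i\leq N}|B(i)/B(N)-(i/N)^\rho|=o(N^{-1/2}).
\end{equation*}
The same holds for the weights $j^{\rho-1}$, and summation by parts gives (\ref{close}). We may also replace the integrand in (\ref{rep}) by $(S_n/N_n)^\rho$. Since $u^\rho$ is $C^1$ on $[0,1]$, (\ref{Sn}) gives $X_n\to X$ with no condition on $H$. This is the classical argument for a continuous score function (compare \cite{stigler}). It proves (iii), which contains (i).
\end{proof}

\subsection{Arbitrary normalizations}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $x\to\infty$ through real values, with $n=\lfloor x/\nu\rfloor$. Write $T_x\approx t$ if $\sqrt n(T_x-t)$ is tight and all its subsequential limit laws are integrable with mean zero. By passing to joint limits, one sees that this relation is preserved by differentiable functions of finitely many variables. For deterministic $T_x$ it means $T_x=t+o(x^{-1/2})$.

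\emph{Step 1: linear statistics.} For a function $\varphi$, put
\begin{equation*}
\mathcal S_n(\varphi)=\sum_{j\leq Q_n}w(N_n-j+1)\varphi(1-U_{j,n}/\nu),\qquad\mathcal W_x(\varphi)=\sum_{i\geq1}w(i)\varphi(i/x).
\end{equation*}
Let $\theta(v)=\chi_0(\nu(1-v))$ on $[v_0,1]$, extended by $0$ to the left and by $1$ to the right. It is $C^1$, with a Lipschitz derivative. Let $\mathcal D=C_c^1(v_0,1)$.

For the distributions of $\mathcal G_p$ we have $J_n=a_n\mathcal S_n(\theta+\varphi)$ with $\varphi\in\mathcal D$, and the random factor $a_n=A(Q_n,n,Z)/(nB(Q_n))$ is common to all of them. A small multiple of any $\varphi\in\mathcal D$ is allowed. Taking differences, we get
\begin{equation}\label{ell}
a_n\mathcal S_n(\theta)\approx D_0,\qquad a_n\mathcal S_n(\varphi)\approx\ell(\varphi)\quad(\varphi\in\mathcal D),
\end{equation}
for a constant $D_0$ and a positive linear functional $\ell\neq0$. Fix $\varphi_0\geq0$ in $\mathcal D$ with $\ell(\varphi_0)=1$, and put $F(x)=\mathcal W_x(\varphi_0)$.

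Let $\Gamma_n(v)=\nu^{-1}\{\alpha_n(\nu(1-v))-\mu_2\alpha_n(p)\}$. Since $U_{j,n}=j/n-n^{-1/2}\alpha_n(U_{j,n})$, we have, with $i=N_n-j+1$ and uniformly in $j\leq Q_n$,
\begin{equation}\label{rank}
1-U_{j,n}/\nu=i/x+n^{-1/2}\Gamma_n(i/x)+o_P(n^{-1/2}).
\end{equation}
The range of $i/x$ has endpoints $v_0+O_P(n^{-1/2})$ and $1+O_P(n^{-1/2})$.

Given $\varphi\in\mathcal D$, choose $\varphi^*\geq0$ in $\mathcal D$ equal to $1$ near its support. For each $\epsilon>0$, with probability tending to one,
\begin{equation*}
\mathcal S_n(\varphi-\epsilon\varphi^*)\leq\mathcal W_x(\varphi)\leq\mathcal S_n(\varphi+\epsilon\varphi^*).
\end{equation*}
Hence $a_n\mathcal W_x(\varphi)\to\ell(\varphi)$ in probability for every $\varphi\in\mathcal D$. In particular, $F(x)>0$ for large $x$, and $\mathcal W_x(\varphi^*)=O(F(x))$. Taylor's formula now gives
\begin{equation*}
\sqrt n\,\frac{\mathcal S_n(\varphi)-\mathcal W_x(\varphi)}{F(x)}=\frac1{F(x)}\sum_iw(i)\varphi'(i/x)\Gamma_n(i/x)+o_P(1).
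\end{equation*}
The main term has mean zero and bounded variance, so $(\mathcal S_n(\varphi)-\mathcal W_x(\varphi))/F(x)\approx0$. For $\varphi=\varphi_0$, this and (\ref{ell}) give $a_nF(x)\approx1$. For general $\varphi$, they then give
\begin{equation}\label{ratio}
\mathcal W_x(\varphi)/F(x)=\ell(\varphi)+o(x^{-1/2}).
\end{equation}

\emph{Step 2: dilations.} Take $\varphi=\varphi_0(\cdot/\lambda)$ in (\ref{ratio}), for $\lambda$ near $1$. The left side is $F(\lambda x)/F(x)$. Its limit is locally multiplicative in $\lambda$, and it is continuous because $\ell$ is positive. It is therefore $\lambda^\rho$ for some real $\rho$. We again write $\sigma=\rho-\frac12$.

The function $h(x)=\log(F(x)/x^\rho)$ satisfies $h(\lambda x)-h(x)=o(x^{-1/2})$. For a fixed $\lambda>1$ near $1$, the limit $h_\infty(x)=\lim_jh(\lambda^jx)$ thus exists, and $h(x)=h_\infty(x)+o(x^{-1/2})$. Since $h_\infty$ is invariant under all dilations near $1$, it is constant.

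Call $\varphi$ \emph{regular} if $\mathcal W_x(\varphi)=c_\varphi x^\rho+o(x^\sigma)$ for some constant $c_\varphi$. We have shown that the elements of $\mathcal D$ are regular, with $c_{\varphi_0}>0$. By dilations and partitions of unity, so are all the elements of $C_c^1(0,\infty)$. Hence $B(2x)-B(x)=O(x^\rho)$. The hypothesis on $B$ forces $\rho\geq1$, and then $B(x)=O(x^\rho)$.

Suppose that $\varphi\in C^1[0,\infty)$ has bounded support and equals $v^l$ near $0$, for an integer $l\geq0$. Then $\psi=\varphi-2^{-l}\varphi(2\,\cdot)$ is regular, and
\begin{equation*}
\mathcal W_x(\varphi)=\sum_{j\geq0}2^{-jl}\mathcal W_{x/2^j}(\psi).
\end{equation*}
As $\sigma>0$, dominated convergence shows that $\varphi$ is regular. It follows that $1-\theta$, which is a polynomial near $0$, is regular.

\emph{Step 3: return to $B$.} Use (\ref{rank}) and Taylor's formula once more. The terms $i/x$ within $O_P(n^{-1/2})$ of $v_0$ or $1$ cause a negligible error, because $\theta(v_0)=1-\theta(1)=\theta'(v_0)=\theta'(1)=0$. We obtain
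\begin{equation*}
\mathcal S_n(\theta)=B(N_n)-\mathcal W_x(1-\theta)+n^{-1/2}\sum_iw(i)\theta'(i/x)\Gamma_n(i/x)+o_P(x^\sigma).
\end{equation*}
By (\ref{ell}), $x^{-\rho}\mathcal S_n(\theta)\approx D_0c_{\varphi_0}$. Since $N_n/x\approx1$, it follows that $B(N_n)/N_n^\rho\approx c$ for a constant $c$. This constant is positive because $B(x)\geq F(x)/\max\varphi_0$.

Put $\xi(y)=\sqrt y(B(y)/y^\rho-c)$. By tightness, there is $L$ such that every large $x$ is within $L\sqrt x$ of a point where $|\xi|\leq L$. The monotonicity of $B$ then shows that $\xi$ is bounded and satisfies (\ref{slow}) with $C=c\rho$. As all the limit laws of $\xi(N_n)$ are centered, $E\xi(N_n)\to0$. Lemma \ref{l3} gives $\xi\to0$, which is $(P)$.
\end{proof}

\section{Asymptotic behavior of particular indices}

We assume $(N)$ throughout this section.

\subsection{The Kakwani-like class}
All the indices of Sections 2.1 and 2.2 satisfy $(P)$, including Kakwani's for every real $k\geq0$. So does $w(j)=j(1+(-1)^j)$, for which $B(n)=n^2/2+O(n)$. This index is asymptotically normal at every distribution considered in Corollary \ref{cor}(iii). Yet every second weight vanishes, so the hypotheses of \cite{lo} and \cite{losall} on the individual weights fail.

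The threshold in $(P)$ is visible for $w(j)=j+j^{1-\gamma}$ with $0<\gamma<1$. Here $B(n)=n^2/2+n^{2-\gamma}/(2-\gamma)+O(n)$. At any distribution with a convex profile, $\sqrt n(J_n-D(2))$ has a centered normal limit if $\gamma>1/2$, has a normal limit with non-zero mean if $\gamma=1/2$, and is not tight if $\gamma<1/2$.

\subsection{The logarithmic weights}
Let $\rho\geq1$ and $B(n)=n^\rho\log(en)$ for $n\geq1$. For $1\leq i\leq N$,
\begin{equation*}
\frac{B(i)}{B(N)}=\left(\frac iN\right)^\rho\left(1+\frac{\log(i/N)}{\log(eN)}\right).
\end{equation*}
Under $(H1)$, formula (\ref{rep}) gives $(J_n-D(\rho))\log n\to D'(\rho)>0$ in probability. Both sides of (\ref{lower}) are then of order $\log\log n$, so the order of that bound is attained.

\subsection{Weights adapted to one distribution}
The convexity assumption in Corollary \ref{cor} cannot be dropped, and the complex terms of (\ref{exp}) do occur. Consider Sen's type with $d(u)=u$. For an integer $t\geq1$, let
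\begin{equation*}
G_t(y)=p(y/Z)^{1/t},\qquad0\leq y\leq Zp^{-t}.
\end{equation*}
These distributions satisfy $(C1)$--$(C3)$ of \cite{lo}, and $G_1$ is uniform. For $G_t$ we have $H(v)=1-(1-v)^t$, and $M$ is
\begin{equation*}
M_t(z)=\frac{t!}{(z+1)(z+2)\cdots(z+t)}.
\end{equation*}

\begin{proposition}
For every $\rho>1$ and $0<\gamma<1/2$, there are an integer $t$ and positive increasing weights with the following properties. At $G_t$, $\sqrt n(J_n-D(\rho))\to\mathcal N(0,\vartheta^2)$. At $G_1$, $J_n\to D(\rho)$ in probability, but $n^\gamma(J_n-D(\rho))$ is not tight.
\end{proposition}

\begin{proof}
As $t\to\infty$, locally uniformly in $\zeta\in\mathbb C$,
\begin{equation*}
\frac{M_t(\rho)}{M_t(\rho+\zeta/\log t)}=\prod_{j=1}^t\left(1+\frac{\zeta}{(\rho+j)\log t}\right)\to e^\zeta.
\end{equation*}
By Hurwitz's theorem, $M_t(z)=M_t(\rho)$ has a root $z=\rho+(2\pi i+o(1))/\log t$. Fix $t$ so large that $z$ is not real and $\rho-\gamma<\Re z<\rho$.

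Put $B_0(x)=x^\rho+\epsilon\Re x^z$, with $B_0(0)=0$, and $w(j)=B_0(j)-B_0(j-1)$. For small $\epsilon>0$, $B_0$ is strictly convex on $[1,\infty)$ and $w(2)>w(1)>0$. So the weights are positive and increasing. At $G_t$ we have $\int B_0(xv)\,dH(v)=mB_0(x)$, whence $b(x)=O(x^{-1/2})$. Theorem \ref{t2}(b) gives the first claim.

At $G_1$, formulas (\ref{rep}) and (\ref{Sn}) give
\begin{equation*}
J_n-D(\rho)=\frac{p\,\epsilon}{B_0(pn)}\,\Re\left\{(pn)^z\left(\frac1{\rho+1}-\frac1{z+1}\right)\right\}+O_P(n^{-1/2}).
\end{equation*}
The first term tends to zero, and it is of exact order $n^{\Re z-\rho}$ along a subsequence.
\end{proof}

For $\rho=1$, the equation $M_t(z)=M_t(1)$ reads $(z+1)\cdots(z+t)=(t+1)!$. This is the indicial equation of $(t+1)$-ary search trees. The transfer theorems of Chern and Hwang (\cite{ch}) and of Fill and Kapur (\cite{fk}) are discrete counterparts, for this kernel, of the deterministic step in Theorem \ref{t2}(c). It is known (see \cite{ch}) that all the roots other than $1$ have real part below $1/2$ when $t\leq25$, and that some non-real root has real part above $1/2$ when $t\geq26$. In the second case the construction above still gives positive weights. Consequently, for $\rho=1$, a centered normal limit at $G_t$ forces $(P)$ exactly when $t\leq25$.

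\section{Conclusion}

Within the frame (\ref{gpi}), the freedom in the weight function largely disappears once asymptotic normality is required. Under $(N)$ and for limits of order $\rho\geq1$, a centered normal limit holds at all distributions exactly for the weights satisfying $(P)$. One distribution with a convex profile already forces this condition, and the resulting indices are asymptotically indistinguishable from those with power weights. We have not treated the rate $\sqrt n$ for $\rho<1$, the two extreme limits, or unbounded deprivation functions.

\end{document}
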